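\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\op}{o_{\PP}}
\newcommand{\Op}{O_{\PP}}
\newcommand{\tr}{^{\top}}
\newcommand{\Vhat}{\hat V_{\mathrm{SSL}}}

\title{A Short Proof of Asymptotic Normality in\\
Semi-Supervised Off-Policy Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sonabend-W, Laha, Ananthakrishnan, Cai and Mukherjee learn a two-stage
treatment rule, and estimate its value, from a small labeled sample and a large
unlabeled one. Their main theorem says that the doubly robust value estimator
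is asymptotically linear and normal, even when the working models are wrong. We
give a short proof of this theorem and of the two $Q$-learning theorems on which
it rests. All eight imputations in the procedure satisfy one exact identity,
which yields one expansion, and each theorem follows from that expansion in a
few lines. Apart from classical limit theorems, we quote only the standard
maximal inequality for half-spaces. Chebyshev's inequality replaces it when the
working treatment effects are bounded away from zero. The imputations need only
converge in $L_2$, and the final outcome need only be square integrable.
\end{abstract}

\section{Introduction}

A sequential treatment rule chooses each treatment from a patient's history, and
$Q$-learning is a common way to estimate one \citep{CM13,Laber14}. Electronic
health records supply histories in large numbers. The outcomes often have to be
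read from clinical notes by hand, so they are known for few patients.
\citet{S20} proposed a semi-supervised learning (SSL) method for this situation.
It imputes eight functions of the missing outcomes, refits each imputation on
the labeled data, and averages over the unlabeled data. Their main theorem gives
the influence function and the normal limit of the resulting value estimator.

The original proof expands the two $Q$-learning stages and the value estimator
separately, with the help of seven lemmas and two Donsker-class arguments. We
know of no different proof of the theorem. The work was later published as
\citet{S23}; our statements and comparisons refer to the preprint, and we have
not checked the proofs in the journal version.

The ideas we use have a history. An imputation estimator whose weighted
residuals sum to zero equals its own bias-corrected version. This is well known
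in survey sampling \citep{FB98,KR12} and in missing data problems \citep{BR05}.
The closest recent use is by \citet{LL26}, who calibrate a given predictor to
estimate a semi-supervised mean. Controlling a cross-fitted function by
conditioning on its training sample is also standard \citep{Schick86,DML18}. For
semi-supervised problems see \citet{CC18}, \citet{ZC24}, and \citet{LK26}, who
treat the mean under $L_2$ consistency. The longitudinal method of \citet{LCW26}
uses externally trained predictions. None of these results gives the present
theorem directly. Here the responses and the refitting weights both depend,
discontinuously, on a rule estimated from the same two samples.

Our contribution is to reduce the whole analysis to one statement. If $\hat\mu$
imputes a response $\hat Z$ and is refitted with a weight $\hat w$, then
\[
\PP_N[\hat w\hat\mu]
=\PP[\hat w\hat Z]+\PP_n[\bar w(\bar Z-\bar\mu)]+\op(n^{-1/2}),
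\]
where $\PP_N$, $\PP_n$ and $\PP$ denote unlabeled, labeled and population means,
and bars denote limits. Two features make the argument short. First, we add the
refitting equation to the estimator instead of solving it. The refitting
coefficient then appears only as the multiplier of a centered average, so its
consistency is enough. Second, the estimated parameter stays inside
$\PP[\hat w\hat Z]$ until the last step. This term contains no imputation, so
only the population value has to be differentiated. The original proof splits
that value into an imputed part and a residual part, runs a Donsker argument and
a Taylor expansion on each, and then recombines them.

Section~\ref{sec:setup} fixes notation. Sections~\ref{sec:Q} and~\ref{sec:V}
restate the estimators of \citet{S20} in a form that shows their common
structure. The theorems are in Section~\ref{sec:theory}, and
Section~\ref{sec:disc} concludes. Appendices~\ref{app:main} and~\ref{app:tech}
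contain the complete proof. Appendix~\ref{app:extra}, which the proof does not
use, shows why the cross-fitting must be strict.

\section{Problem setup}\label{sec:setup}

At stage $t=1,2$ a patient has covariates $O_t$, a treatment $A_t\in\{0,1\}$,
surrogates $W_t$ and an outcome $Y_{t+1}$. Put $U=(O_1,A_1,W_1,O_2,A_2,W_2)$,
and let $L=(U,Y_2,Y_3)$ have law $\PP$. There are $n+N$ independent copies of
$L$. The $n$ labeled copies are seen in full, and for the $N$ unlabeled copies
only $U$ is seen.

Let $H_{10},H_{11}$ be given vector functions of $O_1$, and let $H_{20},H_{21}$
be given vector functions of $(O_1,A_1,O_2)$. With parentheses stacking column
vectors, define
\[
H_t=(H_{t0},H_{t1}),\quad X_t=(H_{t0},A_tH_{t1}),\quad
\check H_1=H_1,\quad \check H_2=(Y_2,H_2),\quad \check X_2=(Y_2,X_2).
\]
We assume positivity: $\PP(A_t=a\mid H_t)$ is bounded away from zero for
$a=0,1$. The other usual causal assumptions give the value its meaning, but they
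play no part in the limit theory.

The labeled sample is split, independently of the data, into a fixed number
$K\ge2$ of equal folds. We write $\PP_{n,k}$ for the average over fold $k$,
$\PP_n=K^{-1}\sum_k\PP_{n,k}$ for the labeled average, and $\PP_N$ for the
unlabeled average. For a random function $f$, the integral $\PP f$ and the norm
$\|f\|=(\PP f^2)^{1/2}$ are taken with the data held fixed. The Euclidean norm
is $|\cdot|$, and $C$ denotes a constant that may change from line to line. A
hat or a bar on a function of the parameters means evaluation at their estimates
or at their limits. The proofs show that the estimators exist with probability
tending to one; otherwise they may be defined arbitrarily.

\section{Semi-Supervised $Q$-learning}\label{sec:Q}

\subsection{Working models}

The working $Q$-functions are $X_1\tr\theta_1$ and $\check X_2\tr\theta_2$,
where $\theta_1=(\beta_1,\gamma_1)$ and
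$\theta_2=(\beta_{21},\beta_{22},\gamma_2)$. They give the rules and maximized
terms
\[
d_t=I(H_{t1}\tr\gamma_t>0),\qquad
Q_1^o=H_{10}\tr\beta_1+d_1H_{11}\tr\gamma_1,\qquad
Q_{2-}^o=H_{20}\tr\beta_{22}+d_2H_{21}\tr\gamma_2 .
\]
The models need not be correct. The targets $\bar\theta_2,\bar\theta_1$ solve
\begin{equation}\label{eq:normal}
\PP[\check X_2(Y_3-\check X_2\tr\bar\theta_2)]=0,\qquad
\PP[X_1\{(1+\bar\beta_{21})Y_2+\bar Q_{2-}^o-X_1\tr\bar\theta_1\}]=0 .
\end{equation}
Put $\Sigma_1=\PP[X_1X_1\tr]$ and $\Sigma_2=\PP[\check X_2\check X_2\tr]$.

\subsection{The semi-supervised estimator}

Each imputation has an index $s$, a response $Z_s(L)$, a weight vector $w_s(U)$
and a regressor vector $b_s(U)$ of the same length. $Q$-learning uses four of
them:
\[
\begin{array}{c|cccc}
s&2&3&22&23\\ \hline
Z_s&Y_2&Y_3&Y_2^2&Y_2Y_3\\
w_s=b_s&\vec X&X_2&1&1
\end{array}
\]
Here $\vec X$ is a maximal subvector of $(1,X_1,X_2)$ that is linearly
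independent in $L_2(\PP)$. Dropping the redundant coordinates almost surely
changes no fitted value.

\paragraph{Step I: Imputation.}
For each $k$, a predictor $\hat m_s^{(-k)}(U)$ of $Z_s$ is computed from the
labeled observations outside fold $k$. It is therefore independent of fold $k$
and of the unlabeled sample. Its limit $m_s$ need not be a conditional mean.

\paragraph{Step II: Refitting.}
The coefficient $\hat\eta_s$ and the final imputation $\hat\mu_s$ are defined by
\begin{equation}\label{eq:refit}
\frac1K\sum_{k=1}^K\PP_{n,k}\bigl[\hat w_s(\hat Z_s-\hat m_s^{(-k)})\bigr]
=\PP_n[\hat w_sb_s\tr]\,\hat\eta_s,\qquad
\hat\mu_s=\frac1K\sum_{k=1}^K\hat m_s^{(-k)}+b_s\tr\hat\eta_s .
\end{equation}
The hats on $w_s$ and $Z_s$ will matter only in Section~\ref{sec:V}. The
population counterparts, and the limiting residual $e_s$, are defined by
\begin{equation}\label{eq:limit}
\PP[\bar w_s(\bar Z_s-m_s)]=\PP[\bar w_sb_s\tr]\,\bar\eta_s,\qquad
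\bar\mu_s=m_s+b_s\tr\bar\eta_s,\qquad e_s=\bar Z_s-\bar\mu_s .
\end{equation}
Thus $\PP[\bar w_se_s]=0$.

\paragraph{Step III: Projection.}
Let
\[
\hat\Sigma_2=\PP_N\begin{bmatrix}\hat\mu_{22}&\hat\mu_2X_2\tr\\
\hat\mu_2X_2&X_2X_2\tr\end{bmatrix},\qquad
\hat\Gamma=\PP_N\begin{bmatrix}\hat\mu_{23}\\ \hat\mu_3X_2\end{bmatrix},\qquad
T(\theta_2)=(1+\beta_{21})\hat\mu_2+Q_{2-}^o(\theta_2).
\]
The estimators solve $\hat\Sigma_2\hat\theta_2=\hat\Gamma$ and
$\PP_N[X_1\{T(\hat\theta_2)-X_1\tr\hat\theta_1\}]=0$.

\section{Semi-Supervised Off-Policy Evaluation}\label{sec:V}

The working propensity scores are
$\pi_t=1/\{1+\exp(-\check H_t\tr\xi_t)\}$, and $\hat\xi_t$ is the maximum
likelihood estimator from the labeled sample. Let
$\Theta=(\theta_1,\theta_2,\xi_1,\xi_2)$. With $\omega_0=1$, the inverse
probability weights are
\[
\omega_t=\omega_{t-1}\,I(A_t=d_t)\,
\bigl[1+\exp\{(1-2A_t)\check H_t\tr\xi_t\}\bigr],\qquad t=1,2 .
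\]
The doubly robust score and its population mean are
\[
\mathcal V(\Theta)=Q_1^o+\omega_1\{(1+\beta_{21})Y_2-Q_1^o+Q_{2-}^o\}
+\omega_2\{Y_3-\beta_{21}Y_2-Q_{2-}^o\},\qquad
G(\Theta)=\PP\mathcal V(\Theta).
\]
The part $R=Q_1^o+\omega_1(Q_{2-}^o-Q_1^o)$ can be computed from $U$. The rest
consists of four terms, indexed by $\mathcal S=\{v,\omega,2\omega,3\omega\}$:
\begin{equation}\label{eq:split}
\mathcal V=R+\sum_{s\in\mathcal S}c_sw_sZ_s,\qquad\qquad
\begin{array}{c|cccc}
s&v&\omega&2\omega&3\omega\\ \hline
Z_s&Y_2&\omega_2&\omega_2Y_2&\omega_2Y_3\\
w_s&\omega_1&Q_{2-}^o&1&1\\
c_s&1+\beta_{21}&-1&-\beta_{21}&1
\end{array}
\end{equation}
Steps I and II are applied to these four responses, with $b_s=1$. The
semi-supervised doubly robust estimator of \citet{S20} is then
\[
\Vhat=\PP_N\Bigl[\hat R+\sum_{s\in\mathcal S}\hat c_s\hat w_s\hat\mu_s\Bigr].
\]

\section{Theoretical Results}\label{sec:theory}

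The three theorems below are due to \citet{S20}. Remark~\ref{rem:scope} compares
our hypotheses with theirs.

\subsection{Theoretical Results for SSL $Q$-learning}

\begin{assumption}\label{as:basic}
(a) $n\to\infty$ and $n/N\to0$. (b) $\check H_1$ and $\check H_2$ are bounded,
and $\PP Y_3^2<\infty$. (c) $\Sigma_1$ and $\Sigma_2$ are nonsingular.
\end{assumption}

\begin{assumption}\label{as:impQ}
For $s\in\{2,3,22,23\}$ and every $k$, $\|m_s\|<\infty$ and
$\|\hat m_s^{(-k)}-m_s\|=\op(1)$.
\end{assumption}

For these four indices $\PP[w_sb_s\tr]$ is nonsingular, by the choice of
$\vec X$ and because $\PP[X_2X_2\tr]$ is a principal submatrix of $\Sigma_2$.
Hence \eqref{eq:limit} defines $e_s$.

\begin{theorem}[Distribution of $\hat\theta_2$]\label{th:two}
Under Assumptions~\ref{as:basic} and~\ref{as:impQ},
\[
\sqrt n(\hat\theta_2-\bar\theta_2)=\sqrt n\,\Sigma_2^{-1}\PP_n\psi_2+\op(1)
\xrightarrow{d}
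\mathcal N\bigl(0,\Sigma_2^{-1}\PP[\psi_2\psi_2\tr]\Sigma_2^{-1}\bigr),
\]
where
\[
\psi_2=\begin{bmatrix}
e_{23}-\bar\beta_{21}e_{22}
-(H_{20}\tr\bar\beta_{22}+A_2H_{21}\tr\bar\gamma_2)e_2\\
X_2(e_3-\bar\beta_{21}e_2)\end{bmatrix}.
\]
\end{theorem}

The first stage and the value depend on the fitted rules, so ties between the
two treatments must be excluded. We do not restrict how much mass lies near a
tie.

\begin{assumption}\label{as:ties}
(a) $\PP(H_{21}\tr\bar\gamma_2=0,\ H_{21}\neq0)=0$.
(b) $\PP(H_{11}\tr\bar\gamma_1=0,\ H_{11}\neq0)=0$.
\end{assumption}

\begin{theorem}[Distribution of $\hat\theta_1$]\label{th:one}
Under Assumptions~\ref{as:basic}, \ref{as:impQ} and~\ref{as:ties}(a),
\[
\sqrt n(\hat\theta_1-\bar\theta_1)=\sqrt n\,\Sigma_1^{-1}\PP_n\psi_1+\op(1)
\xrightarrow{d}
\mathcal N\bigl(0,\Sigma_1^{-1}\PP[\psi_1\psi_1\tr]\Sigma_1^{-1}\bigr),
\]
where $\psi_1=(1+\bar\beta_{21})X_1e_2+M\Sigma_2^{-1}\psi_2$ and
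$M=\PP[X_1(Y_2,H_{20},\bar d_2H_{21})\tr]$.
\end{theorem}

In the original statement, the terms $\psi_{\beta_2}$ and $\psi_{\gamma_2}$ must
be read as the blocks of $\Sigma_2^{-1}\psi_2$, the influence function of
$\hat\theta_2$. The two formulas then agree.

\subsection{Theoretical Results for SSL Estimation of the Value Function}

\begin{assumption}\label{as:prop}
For $t=1,2$, the equation $\PP[\check H_t(A_t-\pi_t)]=0$ has a solution
$\bar\xi_t$, and $J_t=\PP[\bar\pi_t(1-\bar\pi_t)\check H_t\check H_t\tr]$ is
nonsingular.
\end{assumption}

\begin{assumption}\label{as:impV}
For $s\in\mathcal S$ and every $k$, $\|m_s\|<\infty$ and
$\|\hat m_s^{(-k)}-m_s\|=\op(1)$.
\end{assumption}

The main theorem, here and in its original form, is stated in terms of the
limits $\bar\mu_s$ and the derivative $\nabla G(\bar\Theta)$, so it presupposes
that they exist. For $s\in\mathcal S$, equation \eqref{eq:limit} determines
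$\bar\mu_s$ exactly when $\PP\bar w_s\ne0$. Positivity gives
$\PP\bar\omega_1\ge\PP(A_1=\bar d_1)>0$, so this amounts to
$\PP\bar Q_{2-}^o\neq0$.

\begin{theorem}[Asymptotic normality of $\Vhat$]\label{th:value}
Let Assumptions~\ref{as:basic}--\ref{as:impV} hold, let \eqref{eq:limit}
determine the limits $\bar\mu_s$, and let $G$ be differentiable at $\bar\Theta$.
Then
\[
\sqrt n\{\Vhat-G(\bar\Theta)\}=\sqrt n\,\PP_n\psi^v+\op(1)
\xrightarrow{d}\mathcal N\bigl(0,\PP[(\psi^v)^2]\bigr),
\qquad \psi^v=\nu+\nabla G(\bar\Theta)\tr\psi^\Theta,
\]
where
\begin{align*}
\nu&=\sum_{s\in\mathcal S}\bar c_s\bar w_se_s
=(1+\bar\beta_{21})\bar\omega_1e_v+e_{3\omega}-\bar\beta_{21}e_{2\omega}
-\bar Q_{2-}^oe_\omega,\\
\psi^\Theta&=\bigl(\Sigma_1^{-1}\psi_1,\ \Sigma_2^{-1}\psi_2,\
J_1^{-1}\check H_1(A_1-\bar\pi_1),\ J_2^{-1}\check H_2(A_2-\bar\pi_2)\bigr).
\end{align*}
\end{theorem}

Since $\PP\nu=0$, the center $G(\bar\Theta)$ equals
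$\PP[\bar R+\sum_{s\in\mathcal S}\bar c_s\bar w_s\bar\mu_s]$, which is how
\citet{S20} write it.

\begin{remark}\label{rem:scope}
1) Assumptions~\ref{as:basic}--\ref{as:impV} correspond to Assumptions 1, 2, 4,
5 and 6 of \citet{S20}; their Assumption 3 is not needed. They require bounded,
uniformly consistent imputations, where we require only $L_2$ consistency. The
three conditions that we have made explicit are all used in their proof. It
treats $Y_3$ as bounded, divides by the mean of $Q_{2-}^o$, and expands two
summands of $G$ with second-order remainders.

2) Their proof also uses the independence stated in Step I. For
$s\in\mathcal S$, it means that any estimate of $\Theta$ used to \emph{train}
$\hat m_s^{(-k)}$ comes from the labeled data outside fold $k$. Steps II and III
use the full-sample $\hat\Theta$. If arbitrary learners may also use
$\hat\Theta$, the theorem is false (Proposition~\ref{pr:leak}). Learners based
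on a fixed finite basis may use it (Remark~\ref{rem:basis}).

3) Suppose that $|H_{t1}\tr\bar\gamma_t|$ is bounded away from zero for $t=1,2$.
By compactness, this holds if $H_{t1}$ contains an intercept and no point of its
support is a tie. The rules then do not vary with $\Theta$ near $\bar\Theta$, so
$G$ is automatically differentiable. In this case the one empirical process
bound that we quote can be replaced by Chebyshev's inequality
(Remark~\ref{rem:cheb}).
\end{remark}

\section{Discussion}\label{sec:disc}

The proof separates the two sources of error in $\Vhat$. Imputation contributes
the labeled average of $\nu$, and estimation of $\Theta$ contributes
$G(\hat\Theta)-G(\bar\Theta)$. This is equation \eqref{eq:value} below, which
holds whether or not $G$ is differentiable. The proof uses $\hat\xi_t$ only
through its linear expansion, so it also covers an asymptotically linear
semi-supervised estimator of the propensity parameters. We have not revisited
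the double robustness and variance comparisons of \citet{S20}, which concern the
center $G(\bar\Theta)$ and the form of the influence functions.

\appendix

\section{Proof of Main Results}\label{app:main}

We begin with three observations. First, $\PP_Nf=\PP f+\op(n^{-1/2})$ for every
fixed $f\in L_2(\PP)$, by Chebyshev's inequality and $n/N\to0$. We use this
without comment.

Second, let $B_{tn}=\{|H_{t1}\tr\bar\gamma_t|<n^{-1/4}|H_{t1}|\}$. These sets
decrease to the null set in Assumption~\ref{as:ties}. By the Cauchy--Schwarz
inequality, a change in $\gamma_t$ of length less than $n^{-1/4}$ cannot alter
the sign of $H_{t1}\tr\bar\gamma_t$ outside $B_{tn}$. Under that assumption,
therefore,
\begin{equation}\label{eq:band}
\PP(B_{tn})\to0,\qquad\text{and}\qquad
\hat d_t=\bar d_t\ \text{outside }B_{tn}\ \text{whenever }
|\hat\gamma_t-\bar\gamma_t|<n^{-1/4}.
\end{equation}

Third, for $a\in\{0,1\}^2$ let $D_a(\Theta)=I\{(d_1,d_2)=a\}$. Call
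$\varphi(L;\Theta)$ \emph{piecewise smooth} if $\varphi=\sum_aD_ah_a$, where each
$h_a(L;\Theta)$ and its first two derivatives in $\Theta$ are bounded, uniformly
over the support of $L$ and a ball around $\bar\Theta$. Sums and products of
such functions are piecewise smooth. By Assumption~\ref{as:basic}(b) and the
formulas in Sections~\ref{sec:Q} and~\ref{sec:V}, the function $R$ and the
coordinates of $w_s$ and $b_s$ are piecewise smooth. Each $Z_s$ is a piecewise
smooth function times $1$ or $Y_3$.

\begin{lemma}[Refitted imputations]\label{lem:key}
Let Assumption~\ref{as:basic} hold. For $s\in\{2,3,22,23\}$, let
Assumption~\ref{as:impQ} hold. For $s\in\mathcal S$, let
Assumptions~\ref{as:ties} and~\ref{as:impV} hold, with $\PP\bar w_s\ne0$ and
$\hat\Theta-\bar\Theta=\Op(n^{-1/2})$. Then
\[
\PP_N[\hat w_s\hat\mu_s]=\PP[\hat w_s\hat Z_s]+\PP_n[\bar w_se_s]+\op(n^{-1/2}).
\]
\end{lemma}

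\begin{proof}
Drop the index $s$ and write $\hat m_k=\hat m^{(-k)}$. Adding $b\tr\bar\eta$ to
$m$ and to every $\hat m_k$ changes neither $\hat\mu$ nor $\bar\mu$. We may
therefore assume that $\bar\eta=0$, so that $e=\bar Z-m$. Add the left side of
the refitting equation in \eqref{eq:refit} to $\PP_N[\hat w\hat\mu]$, and
subtract its right side. This gives the exact identity
\begin{equation}\label{eq:identity}
\begin{split}
\PP_N[\hat w\hat\mu]-\PP[\hat w\hat Z]
={}&\frac1K\sum_k(\PP_{n,k}-\PP)[\hat w(\hat Z-\hat m_k)]\\
&+\frac1K\sum_k(\PP_N-\PP)[\hat w\hat m_k]
+(\PP_N-\PP_n)[\hat wb\tr]\,\hat\eta .
\end{split}
\end{equation}
By Lemma~\ref{lem:freeze} in Appendix~\ref{app:tech}, replacing $\hat w\hat Z$,
$\hat w\hat m_k$ and $\hat wb\tr$ by their limits changes each centered average
by $\op(n^{-1/2})$. The three terms on the right are therefore
\[
\PP_n[\bar we]+\op(n^{-1/2}),\qquad \op(n^{-1/2}),\qquad
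\Op(n^{-1/2})\,\hat\eta .
\]
By the same lemma and the law of large numbers, the left side of the refitting
equation tends in probability to $\PP[\bar we]=0$, and $\PP_n[\hat wb\tr]$ tends
to the nonsingular matrix $\PP[\bar wb\tr]$. Hence $\hat\eta$ exists with
probability tending to one and is $\op(1)$.
\end{proof}

Each $\bar w_se_s$ has mean zero and finite variance, and so do all the
influence functions in Section~\ref{sec:theory}. It thus suffices to prove the
three linear expansions; the central limit theorem gives the normal limits.

\subsection{Semi-supervised $Q$-learning asymptotics}

The coordinates of $X_1$ and $X_2$ are linear combinations of those of $\vec X$.
So for $s=2$ the conclusion of Lemma~\ref{lem:key} holds with $X_1$ or $X_2$ in
place of $w_2$.

\begin{proof}[Proof of Theorem~\ref{th:two}]
Apply Lemma~\ref{lem:key} entry by entry. Up to $\op(n^{-1/2})$,
\[
\hat\Sigma_2=\Sigma_2+\PP_n\begin{bmatrix}e_{22}&e_2X_2\tr\\ e_2X_2&0\end{bmatrix},
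\qquad
\hat\Gamma=\PP[\check X_2Y_3]+\PP_n\begin{bmatrix}e_{23}\\ e_3X_2\end{bmatrix}.
\]
By \eqref{eq:normal}, $\PP[\check X_2Y_3]=\Sigma_2\bar\theta_2$. Hence
\[
\hat\Sigma_2(\hat\theta_2-\bar\theta_2)=\hat\Gamma-\hat\Sigma_2\bar\theta_2
=\PP_n\psi_2+\op(n^{-1/2}),
\]
and $\hat\Sigma_2$ tends in probability to the nonsingular matrix $\Sigma_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
The imputed pseudo-outcome satisfies
\[
T(\hat\theta_2)=T(\bar\theta_2)
+(\hat\mu_2,H_{20},\bar d_2H_{21})\tr(\hat\theta_2-\bar\theta_2)+\rho,
\qquad \rho=(\hat d_2-\bar d_2)H_{21}\tr\hat\gamma_2 .
\]
Where $\hat d_2\neq\bar d_2$, zero lies between $H_{21}\tr\hat\gamma_2$ and
$H_{21}\tr\bar\gamma_2$. By Theorem~\ref{th:two} and \eqref{eq:band}, it follows
that $|\rho|\le C|\hat\gamma_2-\bar\gamma_2|\,I(B_{2n})$ with probability tending
to one. Markov's inequality gives $\PP_NI(B_{2n})=\op(1)$, so
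$\PP_N[X_1\rho]=\op(n^{-1/2})$. Lemma~\ref{lem:key} and \eqref{eq:normal} give
\begin{align*}
\PP_N[X_1\{T(\bar\theta_2)-X_1\tr\bar\theta_1\}]
&=(1+\bar\beta_{21})\PP_n[X_1e_2]+\op(n^{-1/2}),\\
\PP_N[X_1(\hat\mu_2,H_{20},\bar d_2H_{21})\tr]&=M+\op(1).
\end{align*}
The equation for $\hat\theta_1$ therefore reads
\[
\{\Sigma_1+\op(1)\}(\hat\theta_1-\bar\theta_1)
=(1+\bar\beta_{21})\PP_n[X_1e_2]+M(\hat\theta_2-\bar\theta_2)+\op(n^{-1/2}).
\]
By Theorem~\ref{th:two}, the right side is $\PP_n\psi_1+\op(n^{-1/2})$.
\end{proof}

\subsection{Value Function Results}

\begin{proof}[Proof of Theorem~\ref{th:value}]
Theorems~\ref{th:two} and~\ref{th:one}, with the usual expansion for logistic
regression (Lemma~\ref{lem:logit}), give
$\hat\Theta-\bar\Theta=\PP_n\psi^\Theta+\op(n^{-1/2})$. Lemma~\ref{lem:key}
therefore applies to every $s\in\mathcal S$, and Lemma~\ref{lem:freeze} gives
$\PP_N\hat R=\PP\hat R+\op(n^{-1/2})$. The scalars $\hat c_s$ converge in
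probability to $\bar c_s$. Summing and using \eqref{eq:split}, we obtain
\begin{equation}\label{eq:value}
\begin{split}
\Vhat&=\PP\Bigl[\hat R+\sum_{s\in\mathcal S}\hat c_s\hat w_s\hat Z_s\Bigr]
+\sum_{s\in\mathcal S}\hat c_s\PP_n[\bar w_se_s]+\op(n^{-1/2})\\
&=G(\hat\Theta)+\PP_n\nu+\op(n^{-1/2}).
\end{split}
\end{equation}
By the delta method,
$G(\hat\Theta)=G(\bar\Theta)+\nabla G(\bar\Theta)\tr\PP_n\psi^\Theta+\op(n^{-1/2})$.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

We quote one textbook inequality. Let $\mathcal D$ be a suitably measurable
Vapnik--Chervonenkis (VC) class of indicators, let $\QQ$ be the empirical measure
of $r$ independent copies of $L$, and let $u\in L_2(\PP)$. Then
\begin{equation}\label{eq:max}
\mathbb E\sup_{D\in\mathcal D}|(\QQ-\PP)[Du]|\le C\,r^{-1/2}\|u\|,
\end{equation}
where $C$ depends only on the VC dimension
\citep[Theorems 2.6.4 and 2.14.1, with envelope $|u|$]{VW96}. We apply it only
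to the class of all $D_a(\Theta)$. These are indicators of intersections of two
half-spaces, which form a VC class. They are jointly measurable in $L$ and the
Euclidean parameter $\Theta$, which gives the required measurability.

The next lemma belongs to the familiar theory of empirical processes at
estimated functions \citep{VW07}. The device of a shrinking envelope is used,
for example, by \citet{KP90}.

\begin{lemma}\label{lem:freeze}
Let Assumption~\ref{as:basic} hold, let $\varphi$ be piecewise smooth, and let
$\QQ$ be $\PP_N$ or one of the $\PP_{n,k}$. Let $\hat g$ be a random function,
independent of the sample that defines $\QQ$, with $\|\hat g-g\|=\op(1)$ for a
fixed $g\in L_2(\PP)$. If $\varphi$ depends on $\Theta$, suppose also that
Assumption~\ref{as:ties} holds and that
$\delta=\hat\Theta-\bar\Theta=\Op(n^{-1/2})$. Then
$\Delta=\hat\varphi\hat g-\bar\varphi g$ satisfies
\[
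\PP\Delta=\op(1),\qquad (\QQ-\PP)\Delta=\op(n^{-1/2}).
\]
\end{lemma}

In our applications $\hat g$ is $1$, $Y_3$ or $\hat m_s^{(-k)}$.

\begin{proof}
For large $n$ the sample has at least $n/K$ points. If $\varphi$ is free of
$\Theta$, then $\Delta=\varphi(\hat g-g)$ is independent of the sample and
$\|\Delta\|=\op(1)$. Chebyshev's inequality, applied given $\hat g$, completes
this case.

Otherwise, by linearity, let $\varphi=Dh$ be one of the four terms $D_ah_a$. Let
$\dot h$ be the gradient of $h$ at $\bar\Theta$, and put
$B_n=B_{1n}\cup B_{2n}$. With probability tending to one, $|\delta|<n^{-1/4}$.
Taylor's formula and \eqref{eq:band} then give
\[
\Delta=\delta\tr\hat D\,\underbrace{\dot h\hat g}_{u_1}
+\hat D\,\underbrace{\bar h(\hat g-g)}_{u_2}
+(\hat D-\bar D)\,\underbrace{\bar hg\,I(B_n)}_{u_3}+\rho,
\qquad |\rho|\le C|\delta|^2|\hat g| .
\]
The coordinates of $u_1$ have norm $\Op(1)$. Also $\|u_2\|=\op(1)$, and
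$\|u_3\|\to0$ by dominated convergence. This proves that $\PP\Delta=\op(1)$.

Each $u_j$ is independent of the sample. Inequality \eqref{eq:max}, applied
given $\hat g$, and Markov's inequality show that $\QQ-\PP$ maps the first three
terms to
\[
\Op(n^{-1/2})\,|\delta|,\qquad \Op(n^{-1/2})\,\|u_2\|,\qquad
\Op(n^{-1/2})\,\|u_3\| .
\]
All three are $\op(n^{-1/2})$. Finally, $\QQ|\hat g|$ has conditional mean
$\PP|\hat g|=\Op(1)$, so $(\QQ+\PP)|\rho|=\Op(n^{-1})$.
\end{proof}

\begin{remark}\label{rem:cheb}
If the fitted rules coincide with their limits with probability tending to one,
then \eqref{eq:max} is needed only for the single indicator $\bar D$, and
Chebyshev's inequality suffices. The original argument relies on this
coincidence. It bounds suprema such as
$\sup|I(\hat d_1=A_1)-I(\bar d_1=A_1)|$, which equal $0$ or $1$, by
$\Op(n^{-1/2})$. We use \eqref{eq:max} only to cover the remaining case, in
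which the fitted and limiting rules keep disagreeing near the decision boundary.
\end{remark}

For completeness we include the standard concavity argument for logistic
regression \citep[see][]{HP93}.

\begin{lemma}\label{lem:logit}
Under Assumptions~\ref{as:basic} and~\ref{as:prop},
$\hat\xi_t-\bar\xi_t=J_t^{-1}\PP_n[\check H_t(A_t-\bar\pi_t)]+\op(n^{-1/2})$.
\end{lemma}

\begin{proof}
The average log-likelihood $\ell$ is concave, and its gradient at $\bar\xi_t$ is
$S=\PP_n[\check H_t(A_t-\bar\pi_t)]=\Op(n^{-1/2})$. Its Hessian
$-\PP_n[\pi_t(1-\pi_t)\check H_t\check H_t\tr]$ is Lipschitz in $\xi_t$ with a
fixed constant, and tends in probability to $-J_t$ at $\bar\xi_t$. So there is a
$c>0$ such that, with probability tending to one,
\[
\ell(\bar\xi_t+x)-\ell(\bar\xi_t)\le|S||x|-c|x|^2\qquad\text{for all }|x|\le c .
\]
The right side is negative when $|S|/c<|x|\le c$. By concavity, $\hat\xi_t$
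exists and $|\hat\xi_t-\bar\xi_t|\le|S|/c$ with probability tending to one.
Expanding the score equation gives
$0=S-\{J_t+\op(1)\}(\hat\xi_t-\bar\xi_t)$.
\end{proof}

\section{Additional Theoretical Results}\label{app:extra}

The description of the value estimator in \citet{S20} could be read as allowing
the full-sample $\hat\Theta$ in the training of $\hat m_s^{(-k)}$, although their
proof does not allow it. The theorem does not hold in that generality.

\begin{proposition}\label{pr:leak}
If $\hat m_{3\omega}^{(-k)}$ may depend on $\hat\theta_2$, the conclusion of
Theorem~\ref{th:value} can fail, even when all variables are bounded, all fits
converge uniformly, and all other hypotheses hold.
\end{proposition}

\begin{proof}
Fix a transcendental $\tau\in(0,1)$. Take independent variables $O_1,O_2$
uniform on $\{1,2\}$, $A_1,A_2$ uniform on $\{0,1\}$, and $W_2$ with
$\PP(W_2=\tau^j)=j^{-1/4}-(j+1)^{-1/4}$ for $j\ge1$. Put
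\[
H_{t0}=1,\quad H_{t1}=O_t,\quad Y_2=W_1=A_1O_1,\quad Y_3=A_2O_2+W_2,\quad N=n^2 .
\]
Then $\bar\gamma_1=\bar\gamma_2=1$, $\bar\xi_1=0$, $\bar\xi_2=0$ and
$\bar Q_{2-}^o=\PP W_2+O_2>0$. The matrices $\Sigma_t$ and $J_t$ are
nonsingular, and $G$ is differentiable at $\bar\Theta$ by
Remark~\ref{rem:scope}. Start with all eight fits identically zero.
Theorem~\ref{th:value} applies, and gives $\Vhat-G(\bar\Theta)=\Op(n^{-1/2})$.

With these fits, and with probability tending to one,
$\hat\theta_2=F\,\PP_n[\check X_2Y_3]$ for the invertible rational matrix
\[
F=\hat\Sigma_2^{-1}\operatorname{diag}
\bigl(1,\ \PP_N[X_2X_2\tr]\,(\PP_n[X_2X_2\tr])^{-1}\bigr).
\]
So $\hat\theta_2$ is a polynomial in $\tau$ with rational vector coefficients,
and its value determines those coefficients. For $j\ge1$ the coefficient of
$\tau^j$ is $F\,\PP_n[\check X_2I(W_2=\tau^j)]$. Since $\check X_2$ contains an
intercept, this is nonzero exactly when $\tau^j$ belongs to the set $E$ of
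labeled values of $W_2$. Hence $E$ can be recovered from $\hat\theta_2$.

Now replace each $\hat m_{3\omega}^{(-k)}$ by $n^{-1/8}I(W_2\in E)$, which tends
uniformly to the same limit, zero. This leaves $\hat\Theta$ unchanged, and it
changes $\Vhat$ by
\[
n^{-1/8}(\PP_N-\PP_n)I(W_2\in E)=-n^{-1/8}\,\PP_NI(W_2\notin E).
\]
The set $E$ is independent of the unlabeled sample and has at most $n$ points,
and the masses of $\tau^j$ decrease in $j$. Therefore
$\PP_NI(W_2\notin E)\ge(n+1)^{-1/4}+\Op(n^{-1})$, and
$\sqrt n\{\Vhat-G(\bar\Theta)\}\to-\infty$ in probability.
\end{proof}

\begin{remark}\label{rem:basis}
No independence is needed for fits of the form
$\hat m_s^{(-k)}=\sum_j\hat\alpha_{kj}g_j$, with finitely many fixed functions
$g_j(U)\in L_2(\PP)$ and $\hat\alpha_{kj}\to\alpha_j$ in probability. Apply
Lemma~\ref{lem:freeze} to each $g_j$, and note that
$(\hat\alpha_{kj}-\alpha_j)(\QQ-\PP)[\bar\varphi g_j]=\op(n^{-1/2})$. The
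conclusion of that lemma then holds for $\hat g=\hat m_s^{(-k)}$, and
independence of the fits is used nowhere else in the proof.
\end{remark}

\end{document}
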